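# On Limit Sets of a Partial Regularization Method for Variational Inequalities with $P_0$ Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partial Browder–Tikhonov regularization of a box-constrained variational inequality with a continuous $P_0$ cost mapping. We regularize $m$ coordinates and assume the $P$ property in the remaining ones. For $m=1$, the whole trajectory converges if and only if the modulus of the regularized coordinate attains its minimum on the solution set; no coercivity is needed. For arbitrary $m$, the trajectory is bounded under a condition weaker than nonemptiness and boundedness of the solution set. On a box with nondegenerate sides, the possible limit sets of bounded trajectories are, up to homeomorphism, exactly the continua in $\mathbb R^{m-1}$. If the box also lies in the nonnegative orthant, we characterize these sets themselves.

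**Keywords:** variational inequalities, partial regularization, $P_0$-mappings, limit sets

## 1. Introduction

Given a box $K\subseteq\mathbb R^n$ and a mapping $G:K\to\mathbb R^n$, we write $\mathrm{VI}(K,G)$ for the variational inequality which asks for a point $x^*\in K$ with
$$\langle G(x^*),x-x^*\rangle\ge0,\quad\forall x\in K,\tag{1}$$
and $K^*$ for its solution set. Fix a nonempty set $L\subseteq N=\{1,\dots,n\}$, and put $J=N\setminus L$ and $m=|L|$. Let $A_L$ be a diagonal matrix with entries $a_i>0$ for $i\in L$ and $a_i=0$ for $i\in J$. Partial regularization replaces (1) by the problem of finding $x^\varepsilon\in K$ with
$$\langle G(x^\varepsilon)+\varepsilon A_Lx^\varepsilon,x-x^\varepsilon\rangle\ge0,\quad\forall x\in K,\tag{2}$$
where $\varepsilon>0$.

Konnov, Mazurkevich and Ali (2005) proved that if $K$ is bounded and (2) is uniquely solvable, then $\{x^\varepsilon\}$ has limit points as $\varepsilon\searrow0$, and these solve (1). They verified unique solvability for a $P_0$-mapping when $L=N$, and when the Jacobian is a $Z$-matrix whose $J$-block is a $P$-matrix. They treated unbounded boxes by coercivity and truncation. Later work (Konnov, 2006; Allevi *et al.*, 2006; Dyabilkin and Konnov, 2008) gave more general coercivity conditions, which also apply outside the $P_0$ class.

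More is known for $L=N$. The trajectory of a $P_0$ problem is bounded if $K^*$ is nonempty and bounded, but solvability alone is not enough (Facchinei and Kanzow, 1999; Ravindran and Gowda, 2000; Facchinei and Pang, 2003, Sec. 12.2). For complementarity problems, Sznajder and Gowda (1999) showed that limit points are weakly Pareto minimal solutions and that bounded trajectories converge for polynomial data; see also (Tseng, 1999). In general a bounded trajectory can oscillate. Adapting an idea of Ziliotto (2019), Ishii (2020) constructed such an example for a system of two equations whose mapping is $P_0$.

In this paper we show that the number of regularization terms governs the asymptotic behavior of the method. Let $G$ be a continuous $P_0$-mapping with the $P$ property in the variables $x_J$. We prove the following.

- For any $m$, the trajectory exists for small $\varepsilon$ and is bounded if a certain part of $K^*$ is bounded. The limit set of a bounded trajectory is a continuum which embeds in $\mathbb R^{m-1}$ (Theorem 1).
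- For $L=\{j\}$, the whole trajectory converges if and only if $|x_j|$ attains its minimum on $K^*$. If the subproblems in $x_J$ are solvable, this just means $K^*\ne\emptyset$ (Theorem 2).
- On a box with nondegenerate sides, every continuum in $\mathbb R^{m-1}$ occurs, up to homeomorphism, for some $C^\infty$ mapping. If the box lies in $\mathbb R^n_+$, the necessary conditions of Theorem 1 describe the limit sets exactly (Theorem 3 and Corollary 1).

Sections 4 and 5 give convergence of the whole trajectory for solvable Walrasian and oligopolistic models.

Inequalities between vectors are componentwise, $x_L=(x_i)_{i\in L}$, and $I(s,t)$ is the closed segment between the numbers $s$ and $t$, taken in either order. A *continuum* is a nonempty compact connected set. The *limit set* of the trajectory consists of the limits of all convergent sequences $\{x^{\varepsilon_k}\}$ with $\varepsilon_k\searrow0$.

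## 2. Technical Preliminaries

For $x,y\in K$, set
$$\Delta_i(x,y)=(x_i-y_i)\bigl(G_i(x)-G_i(y)\bigr).$$

**Definition 1.** The mapping $G$ is called

(a) a *$P_0$-mapping* if for all $x\ne y$ there is an $i$ with $x_i\ne y_i$ and $\Delta_i(x,y)\ge0$;

(b) a *$P$-mapping* if for all $x\ne y$ there is an $i$ with $\Delta_i(x,y)>0$;

(c) a *strict $P$-mapping* if $x\mapsto G(x)-\tau x$ is a $P$-mapping for some $\tau>0$.

We use the following assumptions.

**(A1)** *$G:K\to\mathbb R^n$ is a continuous $P_0$-mapping.*

**(A2)** *$K=\prod_{i=1}^nK_i$, where $K_i$ is a nonempty closed interval with endpoints $-\infty\le\alpha_i\le\beta_i\le+\infty$.*

**(A3)** *If $x,y\in K$ are distinct and $x_L=y_L$, then $\Delta_i(x,y)>0$ for some $i\in J$.*

Assumption (A3) is void for $L=N$. It holds if $G$ is continuously differentiable and the $J$-block of its Jacobian is a $P$-matrix on $K$ (Gale and Nikaidô, 1965; Moré and Rheinboldt, 1973). Thus it covers both cases in which Konnov *et al.* (2005, Props. 6 and 7) verify unique solvability.

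We first collect some standard facts.

**Lemma 1.** *Let $B=\prod B_i$ be a nonempty closed box, and let $H,H':B\to\mathbb R^n$ be continuous.*

*(i) A point $x\in B$ solves $\mathrm{VI}(B,H)$ if and only if $H_i(x)(t-x_i)\ge0$ for all $i$ and all $t\in B_i$. If $x$ solves $\mathrm{VI}(B,H)$ and $y$ solves $\mathrm{VI}(B,H')$, then $(x_i-y_i)(H_i(x)-H_i'(y))\le0$ for all $i$.*

*(ii) A point $x\in B$ with $\|x\|_\infty<R$ solves $\mathrm{VI}(B,H)$ if and only if it solves $\mathrm{VI}(B\cap[-R,R]^n,H)$.*

*(iii) If $H$ is a $P$-mapping, then $\mathrm{VI}(B,H)$ has at most one solution. If $B$ is also bounded, the solution exists. In that case it depends continuously on the parameter in any jointly continuous family of $P$-mappings.*

*Proof.* Varying one coordinate at a time gives (i), and (i) implies (ii) and uniqueness. A VI with a continuous mapping on a nonempty compact convex set is solvable (Facchinei and Pang, 2003, Cor. 2.2.5). Continuity follows from compactness and uniqueness, since limits of solutions solve the limiting problem. ∎

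The next lemma is our basic comparison tool. Its proof uses a perturbation related to the fact that $P$-functions are $S$-functions (Moré and Rheinboldt, 1973).

**Lemma 2.** *Let (A1)–(A3) hold. If $x,y\in K$ are distinct and $\Delta_i(x,y)\le0$ for all $i\in J$, then there is an $i\in L$ with $x_i\ne y_i$ and $\Delta_i(x,y)\ge0$.*

*Proof.* Suppose not. Put $T=\{i: x_i\ne y_i\}$ and $s_i=\operatorname{sign}(x_i-y_i)$. Then $s_i(G_i(x)-G_i(y))$ is nonpositive for $i\in T\cap J$ and negative for $i\in T\cap L$.

Consider the compact box
$$B=\{z: z_L=x_L,\ z_i\in I(x_i,y_i)\text{ for }i\in J\}\subseteq K.$$
By (A3), $G$ is a $P$-mapping on $B$. For $\delta\ge0$, let $z^\delta$ solve $\mathrm{VI}(B,G-G(x)+\delta s)$. Since $z^0=x$, Lemma 1(iii) gives $z^\delta\to x$ as $\delta\searrow0$. Hence, for a small $\delta>0$, the point $z=z^\delta$ satisfies
$$s_i(z_i-y_i)>0\quad(i\in T),\qquad s_i(G_i(z)-G_i(y))<0\quad(i\in T\cap L).$$
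For $i\in T\cap J$, Lemma 1(i) with $t=y_i$ gives $s_i(G_i(z)-G_i(x))\le-\delta$, and so $s_i(G_i(z)-G_i(y))<0$ as well. Thus $z$ and $y$ differ exactly in the coordinates from $T$, and $\Delta_i(z,y)<0$ for all $i\in T$. This contradicts (A1). ∎

**Proposition 1.** *Let (A1) and (A2) hold, and let $\varepsilon>0$. Then $G+\varepsilon A_L$ is a $P$-mapping if and only if (A3) holds.*

*Proof.* Adding $\varepsilon A_L$ increases $\Delta_i(x,y)$ by $\varepsilon a_i(x_i-y_i)^2$. Sufficiency therefore follows from Lemma 2. Necessity follows by taking $x_L=y_L$. ∎

Let $c$ be the point of $K$ nearest to the origin. For $y\in K$ we have $K_i\cap I(0,y_i)=I(c_i,y_i)$. Define the closed set
$$D(y)=\{y\}\cup\{x\in K: y_i\ne c_i\text{ and }x_i\in I(c_i,y_i)\text{ for some }i\in L\},$$
and put
$$W=\{x\in K^*: x\in D(y)\text{ for all }y\in K^*\}.$$
The set $W$ is a version, adapted to $K$ and $L$, of the set of weakly Pareto minimal solutions considered by Sznajder and Gowda (1999).

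**Definition 2.** A set $\Lambda\subseteq K$ is an *$L$-antichain* if $x\in D(y)$ for all $x,y\in\Lambda$ and the projection $x\mapsto x_L$ is injective on $\Lambda$.

For $K=\mathbb R^n_+$, this means that for every ordered pair of distinct points $x,y\in\Lambda$ we have $x_L\ne y_L$, and there is an $i\in L$ with $y_i>0$ and $x_i\le y_i$.

**Lemma 3.** *Let (A1)–(A3) hold, and let $y\in K^*$, $\varepsilon>0$ and $\lambda\in[0,1]$. If $z$ solves the VI on $K$ with the mapping $x\mapsto G(x)+\varepsilon A_L(x-\lambda y)$, then $z\in D(y)$.*

*Proof.* Let $z\ne y$. By Lemma 1(i),
$$\Delta_i(z,y)\le-\varepsilon a_i(z_i-y_i)(z_i-\lambda y_i),\quad i\in N.$$
The right-hand side vanishes for $i\in J$. Lemma 2 therefore gives an $i\in L$ with $z_i\ne y_i$ and $(z_i-y_i)(z_i-\lambda y_i)\le0$. Then $z_i\in K_i\cap I(0,y_i)=I(c_i,y_i)$, and $z_i\ne y_i$ forces $y_i\ne c_i$. ∎

## 3. Regularization Approach

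We begin with an arbitrary number of regularization terms.

**Theorem 1.** *Let (A1)–(A3) hold.*

*(i) Problem (2) has at most one solution for each $\varepsilon>0$, and the limit set of the trajectory lies in $W$. The set $W$ is an $L$-antichain and admits a continuous injection into $\mathbb R^{m-1}$.*

*(ii) If $x^\varepsilon$ exists and is bounded on an interval $(0,\varepsilon_0]$, then its limit set is a continuum, is an $L$-antichain, and is homeomorphic to a subset of $\mathbb R^{m-1}$.*

*(iii) The hypothesis of (ii) is satisfied under the following condition:*

**(C)** *there is a point $y\in K^*$ such that $K^*\cap D(y)$ is bounded.*

*Proof.* (i) Uniqueness follows from Proposition 1 and Lemma 1(iii). Passing to the limit in (2) shows that limit points belong to $K^*$. By Lemma 3 with $\lambda=0$, they also belong to the closed set $D(y)$ for every $y\in K^*$. Hence they lie in $W$.

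If $x,y\in K^*$, then $\Delta_i(x,y)\le0$ for all $i$, so by (A3) the equality $x_L=y_L$ implies $x=y$. Thus $W$ is an $L$-antichain.

To construct the injection, we may suppose that $W$ has at least two points. Then $y_L\ne c_L$ for all $y\in W$, because $y_L=c_L$ gives $D(y)=\{y\}$. So
$$\pi(x)=\frac{x_L-c_L}{\|x_L-c_L\|}$$
is a continuous map from $W$ to the unit sphere of $\mathbb R^m$.

Suppose that distinct $x,y\in W$ satisfy $x_L-c_L=\lambda(y_L-c_L)$, where necessarily $\lambda\ne0$. The inclusions $x\in D(y)$ and $y\in D(x)$ give $\lambda\in[0,1]$ and $1/\lambda\in[0,1]$. Hence $x_L=y_L$, a contradiction. Therefore $\pi$ is injective and never takes two opposite values. In particular, it omits a point of the sphere. Composing $\pi$ with the stereographic projection from that point gives the required injection. For $m=1$, the argument shows that $W$ cannot have two points.

(ii) Boundedness and uniqueness imply that $\varepsilon\mapsto x^\varepsilon$ is continuous on $(0,\varepsilon_0]$. The limit set is the intersection of the nested continua $\operatorname{cl}\{x^\varepsilon:0<\varepsilon\le\delta\}$, so it is a continuum. The other assertions follow from (i), since a continuous injection of a compact set is a homeomorphism onto its image.

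(iii) Choose $R$ such that $\|x\|_\infty<R$ on $K^*\cap D(y)$, and put $B=K\cap[-R-1,R+1]^n$. For $\varepsilon>0$ and $\lambda\in[0,1]$, let $z(\varepsilon,\lambda)$ solve the VI on $B$ with the mapping $x\mapsto G(x)+\varepsilon A_L(x-\lambda y)$. By Proposition 1 and Lemma 1(iii), this point exists, is unique and is continuous in $\lambda$. Moreover, $z(\varepsilon,1)=y$.

We claim that there is an $\varepsilon_0>0$ such that
$$\|z(\varepsilon,\lambda)\|_\infty\ne R\quad\text{for all }\varepsilon\in(0,\varepsilon_0],\ \lambda\in[0,1].$$
Otherwise there are points $z^k=z(\varepsilon_k,\lambda_k)$ of norm $R$ with $\varepsilon_k\to0$. By Lemma 1(ii), they solve the corresponding problems on $K$, so $z^k\in D(y)$ by Lemma 3. Any limit point of $\{z^k\}$ then lies in $K^*\cap D(y)$ and has norm $R$, contrary to the choice of $R$.

Since $\|y\|_\infty<R$, continuity in $\lambda$ gives $\|z(\varepsilon,0)\|_\infty<R$ for $\varepsilon\le\varepsilon_0$. By Lemma 1(ii), $z(\varepsilon,0)$ solves (2). ∎

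Condition (C) holds whenever $K^*$ is nonempty and bounded. This includes bounded boxes and the coercive case of (Konnov *et al.*, 2005, Thm. 3), for which truncation is therefore unnecessary under (A1)–(A3). Condition (C) also allows unbounded solution sets. For instance, it holds if $K=\mathbb R^n_+$ and $K^*$ is a half-line with a strictly positive direction.

With one regularization term we obtain a necessary and sufficient condition for convergence.

**Theorem 2.** *Let (A1)–(A3) hold with $L=\{j\}$. The following statements are equivalent:*

*(a) $K^*\ne\emptyset$ and $|x_j|$ attains its minimum on $K^*$;*

*(b) $x^\varepsilon$ exists for all small $\varepsilon>0$ and converges as $\varepsilon\searrow0$;*

*(c) there is a bounded sequence $\{x^{\varepsilon_k}\}$ with $\varepsilon_k\searrow0$.*

*In this case the minimizer in (a) is unique and equals $\lim x^\varepsilon$.*

*Suppose, in addition, that for each $t\in K_j$ the subproblem $\mathrm{VI}(K_J,G_J(\cdot,t))$, obtained by fixing $x_j=t$, is solvable. Then (a)–(c) are equivalent to $K^*\ne\emptyset$.*

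*Proof.* Let $y$ be a minimizer in (a), and let $x\in K^*\cap D(y)$. Then $x_j\in I(0,y_j)$ and $|x_j|\ge|y_j|$. Hence $x_j=y_j$, and $x=y$ by (A3). Thus $K^*\cap D(y)=\{y\}$. By Theorem 1, the trajectory exists for small $\varepsilon$, is bounded, and has $y$ as its only limit point. This proves (b) and the uniqueness of $y$.

Clearly (b) implies (c). Under (c), there is a limit point $x\in W$. It satisfies $|x_j|\le|y_j|$ for all $y\in K^*$, which gives (a).

Finally, let the subproblems be solvable and $K^*\ne\emptyset$. Take a minimizing sequence $\{x^k\}\subseteq K^*$ for $|x_j|$ such that $t_k=x_j^k$ converges to some $t\in K_j$. Let $w$ solve the subproblem at $t$, and fix $R>\|w\|_\infty$. By (A3) and Lemma 1(iii), the solutions $w^k$ of the subproblems at $t_k$ on $K_J\cap[-R,R]^{n-1}$ converge to $w$. For large $k$, Lemma 1(ii) shows that $w^k$ solves the subproblem on $K_J$, and uniqueness gives $w^k=x_J^k$. Hence $\{x^k\}$ converges. Its limit lies in the closed set $K^*$ and minimizes $|x_j|$. ∎

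The subproblems are solvable if $K_J$ is bounded. They are also solvable if each $G_J(\cdot,t)$ is a strict $P$-mapping, because a VI with a continuous strict $P$-mapping on a box has a unique solution (Facchinei and Kanzow, 1999, Thm. 3.5; Konnov *et al.*, 2005, Prop. 2).

In the following examples all nonzero $a_i$ equal $1$.

**Example 1.** Let $K=\mathbb R^2_+$ and $G(x)=(x_1-1,\,-|x_1-1|^{1/2})$. This is a $P_0$-mapping with $K^*=\{1\}\times\mathbb R_+$. Theorem 2 applies with $L=\{2\}$, and indeed $x^\varepsilon=(1,0)$. Full regularization gives $x_2^\varepsilon=(\varepsilon+\varepsilon^2)^{-1/2}\to\infty$. Thus a superfluous regularization term can destroy convergence.

**Example 2.** Let $K=\mathbb R^2$, $G(x)=(e^{x_1}-x_2,\,0)$ and $L=\{2\}$. Then (A1)–(A3) hold and $K^*=\{(\ln t,t):t>0\}$, but (2) has no solution. So (a) cannot in general be replaced by $K^*\ne\emptyset$.

If (A3) is replaced by mere unique solvability of (2), as in (Konnov *et al.*, 2005, Thm. 1), the regularized coordinates are still controlled.

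**Proposition 2.** *Let (A1) and (A2) hold, let $K$ be bounded, and let (2) be uniquely solvable for all small $\varepsilon>0$. Then for any limit points $x,y$ there is an $i\in L$ with $x_i\in I(0,y_i)$. Consequently, the projection of the limit set to $\mathbb R^m$ has empty interior, and $x_j^\varepsilon$ converges if $L=\{j\}$.*

*Proof.* For $\delta>0$, add $\delta x_i$ to $G_i$ for each $i\in J$. The new mapping satisfies (A1) and (A3). Let $u$ and $v$ be its regularized solutions for small parameters $\varepsilon>\varepsilon'>0$. If $u\ne v$, Lemmas 1(i) and 2 give an $i\in L$ with $(u_i-v_i)(\varepsilon u_i-\varepsilon'v_i)\le0$. Hence, whether or not $u=v$, we have $u_i\in I(0,v_i)$ for some $i\in L$.

This relation is closed. By compactness and uniqueness, $u\to x^\varepsilon$ and $v\to x^{\varepsilon'}$ as $\delta\searrow0$. Now let $\varepsilon>\varepsilon'$ tend to zero along sequences that yield $x$ and $y$. This proves the first assertion.

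A nonempty open subset of $\mathbb R^m$ contains points $w$ and $\lambda w$ with $\lambda>1$ and all $w_i\ne0$, which the first assertion excludes. For $L=\{j\}$, exchanging $x$ and $y$ gives $x_j=y_j$. ∎

The other coordinates need not converge in this setting. On $K=[0,1]\times[-1,1]$, take $L=\{1\}$, $G_1=x_1-1$ and $G_2=(1-x_1)\bigl(x_2-\sin\frac1{1-x_1}\bigr)$, extended by continuity. The unique solution of (2) then has $x_2^\varepsilon=\sin(1+1/\varepsilon)$.

We now prove a converse to Theorem 1(ii).

**Theorem 3.** *Let (A2) hold with $\alpha_i<\beta_i$ for $i\in L$, and fix $A_L$. Let $\Lambda\subseteq K$ be a continuum and an $L$-antichain whose projection $\Gamma=\{x_L:x\in\Lambda\}$ lies in a closed coordinate orthant of $\mathbb R^m$. Then there is a $C^\infty$ mapping $G:\mathbb R^n\to\mathbb R^n$ satisfying (A1) and (A3) whose trajectory exists for small $\varepsilon$, is bounded, and has the limit set $\Lambda$.*

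*Proof.* The reflections $x_i\mapsto-x_i$, $G_i\mapsto-G_i$ preserve the assumptions and problem (2). We may therefore suppose that $\Gamma\subseteq\mathbb R^m_+$ and $\beta_i>0$ for $i\in L$. Then $c_i=\max\{\alpha_i,0\}<\beta_i$ for $i\in L$. Put $b=c_L$ and $C=\{w\in K_L:w\ge b\}$. The box $C$ has nonempty interior and contains $\Gamma$.

Let $\varphi(t)=e^{-1/t}$ for $t>0$ and $\varphi(t)=0$ for $t\le0$. We shall use the following standard fact. For any $C^\infty$ mappings $f_k$ on a Euclidean space, there are numbers $\eta_k>0$ such that $\sum\eta_kf_k$ converges locally uniformly with all its derivatives. It suffices to make the derivatives of $\eta_kf_k$ of order at most $k$ smaller than $2^{-k}$ on the ball of radius $k$.

*Step 1: the components in $J$.* The projection $\Lambda\to\Gamma$ is a homeomorphism. By the Tietze theorem, there is a continuous map $h:\mathbb R^m\to K_J$ with $h(x_L)=x_J$ on $\Lambda$. For each $i\in J$, choose smooth functions $h_k^\pm$ with
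$$h_i-1/k<h_k^-<h_i<h_k^+<h_i+1/k,$$
and set
$$G_i(x)=\sum_{k\ge1}\eta_k\Bigl[\varphi\bigl(x_i-h_k^+(x_L)\bigr)-\varphi\bigl(h_k^-(x_L)-x_i\bigr)\Bigr],$$
where the $\eta_k>0$ make the sum smooth. Every term is nondecreasing in $x_i$ and vanishes at $x_i=h_i(x_L)$. At any other value of $x_i$, some term has a positive derivative. Hence $G_i$ depends only on $(x_i,x_L)$, is strictly increasing in $x_i$, and vanishes at $x_i=h_i(x_L)$. This gives (A3), and also the $P_0$ inequality for pairs with $x_L=y_L$.

Suppose that some $y\in\Lambda$ has $y_L=b$. Then $\Lambda\subseteq D(y)=\{y\}$, and the choice $G_L=0$ gives a $P_0$-mapping with $x^\varepsilon=y$. From now on, let $b\notin\Gamma$.

*Step 2: a decreasing function.* Let $U=\Gamma+\mathbb R^m_+$, which is a closed set. We claim that
$$b+\theta(w-b)\notin U\quad\text{for }w\in\Gamma,\ 0\le\theta<1.\tag{3}$$
Suppose that $b+\theta(w-b)\ge w'$ for some $w'\in\Gamma$. There are indices $i$ with $w_i'>b_i$, and each of them satisfies $w_i>w_i'$. Then the points $x,y\in\Lambda$ with $x_L=w$ and $y_L=w'$ violate $x\in D(y)$. This proves (3).

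Put $\rho(v)=\prod_{i\in L}\varphi(v_i)e^{-v_i}$ and
$$\omega(w)=e^{-\sum_iw_i}\int_{\{v>0:\ w+v\notin U\}}\rho(v)\,dv.$$
The integral is a convolution of a bounded function with a Schwartz function, so $\omega\in C^\infty(\mathbb R^m)$. Since $U$ is closed and $U+\mathbb R^m_+=U$, the integral vanishes on $U$, is positive off $U$, and is nonincreasing in every $w_i$. Therefore
$$\omega\ge0,\qquad\omega^{-1}(0)=U,\qquad\partial\omega/\partial w_i\le-\omega\quad(i\in L).\tag{4}$$
In particular, $\omega(b)>0$.

*Step 3: a curve.* Fix $s_0\in(0,\omega(b))$ and put $s_k=2^{-k}s_0$. Choose $\delta_k\searrow0$, $k\ge0$, such that $\omega<s_{k+1}$ on
$$O_k=\{w\in\operatorname{int}C:\operatorname{dist}(w,\Gamma)<\delta_k\}.$$
The open set $O_k$ is the union of the convex sets obtained by intersecting $\operatorname{int}C$ with the open $\delta_k$-balls centered in $\Gamma$. Two of these sets meet if their centers are less than $\delta_k$ apart. Since $\Gamma$ is connected, so is $O_k$.

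Hence there is a $C^\infty$ curve $v:(0,\infty)\to O_0$, constant on $[s_0,\infty)$, such that $v([s_{k+1},s_k])$ lies in $O_k$ and comes within $\delta_k$ of every point of $\Gamma$. It is obtained by joining polygonal paths and making the parametrization stationary near their vertices. We have $\omega(v(s))<s$, and the limit set of $v(s)$ as $s\searrow0$ is $\Gamma$.

Let $0<s<\omega(b)$. By (4), the function $r\mapsto\omega(b+r(v(s)-b))$ is nonincreasing and has a negative derivative wherever it is positive. It exceeds $s$ at $r=0$ and is below $s$ at $r=1$. So there is a unique $r(s)\in(0,1)$ such that
$$\gamma(s)=b+r(s)(v(s)-b)\quad\text{satisfies}\quad\omega(\gamma(s))=s.\tag{5}$$
The curve $\gamma$ lies in $\operatorname{int}C$ and is smooth by the implicit function theorem.

Moreover, $r(s)\to1$ as $s\searrow0$. Otherwise, along some sequence, $r(s)\to\theta<1$ and $v(s)\to w\in\Gamma$. Then (5) gives $\omega(b+\theta(w-b))=0$, contrary to (3). Thus $\gamma$ is bounded and its limit set as $s\searrow0$ is $\Gamma$.

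Keep $\gamma$ on $(0,s_0]$, and continue it to a smooth curve $(0,\infty)\to\operatorname{int}C$ which is constant for large $s$. All its coordinates are positive.

*Step 4: the components in $L$.* Choose $M_k>0$ with $|\gamma_i'|\le M_k\gamma_i$ on $[s_k,\infty)$ for all $i\in L$, and put
$$\psi_k(s)=e^{M_ks}\varphi(s-s_k).$$
Then $\psi_k'\ge M_k\psi_k$. Hence each $\psi_k\gamma_i$, extended by zero to $s\le0$, is a smooth nondecreasing function on $\mathbb R$. Choose new coefficients $\eta_k>0$ such that both sums
$$E=\sum_k\eta_k\psi_k,\qquad u=\sum_k\eta_k\psi_k\gamma$$
are smooth. Then $E(0)=0$, $E$ is strictly increasing on $[0,\infty)$, every $u_i$ is nondecreasing, and $u(s)=E(s)\gamma(s)$ for $s>0$. Define
$$G_i(x)=-a_iu_i(\omega(x_L)),\quad i\in L.$$

It remains to check the $P_0$ inequality when $x_L\ne y_L$. If $\omega(x_L)=\omega(y_L)$, then $G_L(x)=G_L(y)$, and any $i\in L$ with $x_i\ne y_i$ will do. Otherwise we may suppose that $\omega(x_L)<\omega(y_L)$. Since $\omega$ is nonincreasing, $x_i>y_i$ for some $i\in L$. Since $u_i$ is nondecreasing, $G_i(x)\ge G_i(y)$. Thus (A1) holds.

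For $0<s\le s_0$, define $x(s)\in K$ by $x_L(s)=\gamma(s)$ and $x_J(s)=h(\gamma(s))$. By (5) and Step 1,
$$G(x(s))+E(s)A_Lx(s)=0.$$
By uniqueness, $x^{E(s)}=x(s)$. The function $E$ maps $(0,s_0]$ homeomorphically onto $(0,E(s_0)]$. The trajectory is therefore bounded on this interval, and its limit set is $\{(w,h(w)):w\in\Gamma\}=\Lambda$. ∎

For $K=\mathbb R^n_+$, this construction uses no superfluous regularization term. Indeed, $G_L$ vanishes whenever $x_L\in\Gamma+\mathbb R^m_+$, so (A3) fails for every index set which omits an element of $L$.

**Corollary 1.** *Fix $A_L$ and a box $K$ with $\alpha_i<\beta_i$ for $i\in L$. Consider all mappings satisfying (A1) and (A3) whose trajectories exist and are bounded for small $\varepsilon$.*

*(i) Up to homeomorphism, their limit sets are exactly the continua in $\mathbb R^{m-1}$. In particular, all these trajectories converge if and only if $m=1$.*

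*(ii) If $K\subseteq\mathbb R^n_+$, their limit sets are exactly the continua in $K$ which are $L$-antichains.*

*Both assertions remain true if only $C^\infty$ mappings are admitted.*

*Proof.* Necessity is Theorem 1(ii), and sufficiency in (ii) is Theorem 3. For sufficiency in (i), reflect coordinates so that $\beta_i>0$ for $i\in L$, and define $C$ as above. A continuum in $\mathbb R^{m-1}$ has an affine copy $\Gamma\subset\operatorname{int}C$ in a hyperplane $\sum_iw_i=\text{const}$. For distinct $w,w'\in\Gamma$, some $i$ satisfies $c_i<w_i<w_i'$. Hence the product of $\Gamma$ with a point of $K_J$ is an $L$-antichain, and Theorem 3 applies. ∎

## 4. Application to the Walrasian Equilibrium Model

Both economic models have least equilibria. We use the following form of the classical least element argument for $Z$-functions (Tamir, 1974).

**Lemma 4.** *Let (A1)–(A3) hold, $K\subseteq\mathbb R^n_+$ and $K^*\ne\emptyset$. Suppose that $G_i(z)\ge G_i(y)$ whenever $y\in K^*$, $z\in K$, $z\le y$ and $z_i=y_i$. Then $x^\varepsilon$ exists for every $\varepsilon>0$ and converges to the least element of $K^*$.*

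*Proof.* Fix $y\in K^*$, and let $z$ solve the regularized problem on the compact box $\{x\in K:x\le y\}$. The inequalities of Lemma 1(i) extend to $K_i$ automatically unless $z_i=y_i<\beta_i$. In that case they also extend, because
$$G_i(z)+\varepsilon a_iz_i\ge G_i(y)\ge0.$$
Hence $x^\varepsilon=z\le y$, and by uniqueness this bound holds for every $y\in K^*$. The trajectory is thus bounded, and each limit point is a solution lying below all solutions. ∎

In the price model of Konnov *et al.* (2005, Sec. 4), $K$ is a box with positive lower bounds and $G=S-B$, where $S$ is supply and $B$ is demand. We need no differentiability.

**(B)** *For positive prices, $B$ is continuous and positively homogeneous of degree $0$, and $B_i$ is nondecreasing in $p_k$ for $k\ne i$. Each $S_i$ is a continuous nondecreasing function of $p_i$ alone.*

The choice $S=0$ covers an excess demand mapping with gross substitutability.

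**Theorem 4.** *Let (A2), (A3) and (B) hold, with $\alpha_i>0$ for all $i$. If an equilibrium exists, then the regularized price vector exists for every $\varepsilon>0$ and converges to the least equilibrium. Otherwise the trajectory has no limit points.*

*Proof.* Let $p\ne q$. Exchanging them if necessary, we have $\lambda=\max_kp_k/q_k>1$. At an index $i$ attaining the maximum,
$$p_i>q_i,\qquad B_i(p)\le B_i(\lambda q)=B_i(q),\qquad S_i(p_i)\ge S_i(q_i).$$
Hence (A1) holds. The order condition of Lemma 4 follows directly from (B). Now apply Lemma 4 and Theorem 1(i). ∎

## 5. Application to the Oligopolistic Equilibrium Model

Let firm $i$ choose an output $q_i\in K_i$, where $\alpha_i=0$ and $0<\beta_i\le+\infty$, and put $\sigma_q=\sum_iq_i$. Given an inverse demand function $p$ and cost functions $f_i$, the Nash–Cournot equilibria are the solutions of (1) with
$$G_i(q)=f_i'(q_i)-R_i(q),\qquad R_i(q)=p(\sigma_q)+q_ip'(\sigma_q),$$
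under the following assumption; cf. (Konnov *et al.*, 2005, Sec. 5).

**(O)** *The functions $p$ and $f_i$ are continuously differentiable on $\mathbb R_+$, $p$ is nonincreasing, and $\mu(\sigma)=\sigma p(\sigma)$ is concave. Each $f_i$ is convex, and it is strictly convex on $K_i$ for $i\in J$.*

Put $\sigma_0=\sup\{\sigma\ge0:p(\sigma)=p(0)\}$. If $p'(\sigma)=0$ at some $\sigma>0$, then concavity gives $\mu(t)\le tp(\sigma)$ for all $t>0$, whence $p(\sigma)=p(0)$. Thus $p'(\sigma)<0$ for $\sigma>\sigma_0$. The next lemma uses the familiar device of comparing market shares.

**Lemma 5.** *Let (O) hold, and let $q,\hat q\in K$ be distinct with $\sigma_q\le\sigma_{\hat q}$. Then there is an $i$ with $\hat q_i>q_i$ and $R_i(\hat q)\le R_i(q)$. If $\sigma_{\hat q}>\sigma_0$, the last inequality is strict unless both $q$ and $\hat q$ are positive multiples of the $i$-th unit vector.*

*Proof.* Write $\sigma=\sigma_q$ and $\hat\sigma=\sigma_{\hat q}$. If $q=0$, take any $i$ with $\hat q_i>0$ and use $R_i(\hat q)\le p(\hat\sigma)\le p(0)=R_i(q)$. The second inequality is strict if $\hat\sigma>\sigma_0$.

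Otherwise put $\theta=q/\sigma$ and $\hat\theta=\hat q/\hat\sigma$. If $\theta\ne\hat\theta$, choose $i$ with $\hat\theta_i>\theta_i$. If $\theta=\hat\theta$, then $\sigma<\hat\sigma$, and we choose $i$ with $\theta_i>0$. In both cases $\hat q_i>q_i$ and
$$R_i(\hat q)=p(\hat\sigma)+\hat\theta_i\hat\sigma p'(\hat\sigma)\le(1-\theta_i)p(\hat\sigma)+\theta_i\mu'(\hat\sigma)\le(1-\theta_i)p(\sigma)+\theta_i\mu'(\sigma)=R_i(q).$$
Let $\hat\sigma>\sigma_0$. Equality in the first estimate forces $\hat\theta_i=\theta_i$, so $\theta=\hat\theta$ and $p(\hat\sigma)<p(\sigma)$. Equality in the second then forces $\theta_i=1$. ∎

**Theorem 5.** *Let (O) hold. If an equilibrium exists, then the regularized output vector exists for all small $\varepsilon>0$ and converges to the least equilibrium. Otherwise the trajectory has no limit points.*

*Proof.* Lemma 5 and the convexity of the costs give (A1). If $q_L=\hat q_L$, the index in Lemma 5 belongs to $J$, so strict convexity gives (A3). The last assertion now follows from Theorem 1(i). Let $K^*\ne\emptyset$.

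If $\sigma_y\le\sigma_0$ for all $y\in K^*$, then $G_i(z)=f_i'(z_i)-p(0)$ whenever $0\le z\le y\in K^*$. Hence Lemma 4 applies.

Otherwise some equilibrium has total output greater than $\sigma_0$. For any two distinct equilibria, Lemma 1(i) and the monotonicity of $f_i'$ force equality of the values of $R_i$ in Lemma 5. Consequently, $K^*$ is a singleton or lies on a single coordinate half-axis. Its least element $y$ then satisfies $K^*\cap D(y)=\{y\}$, and Theorem 1 gives convergence to $y$. ∎

In contrast to (Konnov *et al.*, 2005, Thms. 8 and 9), this result needs neither finite capacities nor a bounded industry output, and it applies to the whole trajectory.

## 6. Concluding Remarks

Under (A1)–(A3), the limit set of a bounded trajectory with $m$ regularization terms has dimension at most $m-1$, and this bound is attained on every box with nondegenerate sides. Keeping $m$ small therefore restricts the possible oscillation of the method. With a single term, convergence is settled by Theorem 2.

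Two questions remain open. First, for $m\ge2$ condition (C) is sufficient but not necessary for boundedness, as $G(x)=(0,x_2-1)$ on $\mathbb R^2_+$ with $L=N$ shows. We do not know whether it suffices that $W$ be nonempty and bounded. Second, for boxes which meet several open orthants, Corollary 1 classifies the limit sets only up to homeomorphism. We have not determined which $L$-antichains occur when their projections lie in no single orthant.
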